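# A SHORT DERIVATION OF THE BIAS AND VARIANCE OF THE NONPARAMETRIC CHAMBERS–DUNSTAN ESTIMATOR

Claude

*Autonomous unpublished manuscript*

Theorem 1 of Dorfman and Hall (1993) expands the bias and variance of a kernel-based estimator of a finite population distribution function. We give a simpler proof, in which a pointwise bound and the Efron–Stein inequality replace a fourfold sum of bivariate probabilities. We assume independent, identically distributed errors with finite variance and a bounded smooth density, smooth regression and design functions, mild conditions on the kernel and bandwidth, and design points that are independently drawn or regularly spaced. The variance formula is obtained with a smaller remainder. The bias formula is obtained with an additional boundary term, without which it is in general false.

*AMS subject classifications.* Primary 62D05; secondary 62G05.

*Key words and phrases.* Boundary bias, Efron–Stein inequality, kernel estimator, model-based sampling, residuals.

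## 1. Introduction.

Let $F(t)$ be the proportion of units in a finite population whose response $y$ is at most $t$. Responses are observed on a sample, and a covariate $x$ is known for every unit. Chambers and Dunstan (1986) predicted the unobserved part of $F(t)$ by adding sample residuals to fitted values from a linear model; Chambers, Dorfman and Hall (1992) studied that estimator further. Dorfman and Hall (1993) (DH below) used a kernel smoother for the fit. Their Theorem 1, the subject of this paper, gives the resulting bias and variance.

The estimator is a double average of indicators, each depending on all the sample errors. DH expand the joint distribution of two indicators, subtract the product of the marginals, expand again, and sum over four indices. We instead split each indicator into three parts:

1. A linear part, whose average is a sum of independent variables and supplies the whole limiting variance.
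2. A smooth remainder, which the Efron–Stein inequality shows to have negligible variance.
3. A centered discontinuous remainder. Two of these can be recentered so that their discontinuous parts have disjoint supports, and their covariance is then bounded at once.

The recentering is the "double centering" of Chen, Syrgkanis and Austern (2022), who trace it to work on cross-validation. They finish with the Cauchy–Schwarz inequality, which is too weak for indicators. What we add is the choice of center that makes the supports disjoint. For the bias we use a second-order Taylor expansion, as DH do.

We know of no proof of the theorem other than that of DH. Pasquazzi and De Capitani (2016) treat related finite population estimators. Akritas and Van Keilegom (2001) and Müller, Schick and Wefelmeyer (2004) linearize residual distribution functions in probability, whereas moments are needed here.

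Two points about the statement should be made at the outset. First, DH leave their regularity conditions largely implicit. Section 2 makes them explicit, for both random and regular fixed designs. Second, their bias formula omits a contribution from the ends of the design interval. We prove the corrected formula, which reduces to theirs in every case under our conditions where theirs is true. Section 3 compares the two arguments, and the Appendix contains all proofs.

## 2. The nonparametric Chambers–Dunstan estimator.

### 2.1. *Model and conditions.*

The population consists of a sample $s$ of size $n$ and a nonsample $r$ of size $N-n$. The indices $i,k$ range over $s$, $j$ over $r$, and $\nu$ over both. We write $\operatorname{av}$ for an average over the indices that follow it, and $\operatorname{av}_T$ for the average over $\nu\in T$, where $T=s$ or $r$.

Let $y_\nu=m(x_\nu)+\varepsilon_\nu$, fix $t$, and put $F(t)=N^{-1}\sum_\nu I(y_\nu\le t)$. With $K_h(u)=h^{-1}K(u/h)$, define

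$$\hat d_\nu=\frac1n\sum_{k\ne\nu}K_h(x_k-x_\nu),\qquad v_{k\nu}=\frac{K_h(x_k-x_\nu)I(k\ne\nu)}{n\hat d_\nu},\qquad \hat m_\nu=\sum_k v_{k\nu}y_k .$$

Thus $\sum_kv_{k\nu}=1$, and the fit at a sample unit leaves that unit out. The estimator is

$$\hat F_1(t)=N^{-1}\Big\{\sum_iI(y_i\le t)+\sum_j\hat G(t-\hat m_j)\Big\},\qquad \hat G(u)=\operatorname{av}_iI(y_i-\hat m_i\le u).$$

We assume the following.

**(C1)** The errors are independent of each other and of the design. They have mean zero, finite variance $\sigma^2$ and a common distribution function $G$, whose density $g$ is bounded and continuously differentiable.

**(C2)** The design densities $d_s,d_r$ on $[a,b]$ are continuous and positive. Both $m$ and $d_s$ have two continuous derivatives on $[a,b]$.

**(C3)** $K$ is a symmetric density with finite variance, and $K(u)$ and $uK(u)$ have bounded variation.

**(C4)** The points $x_\nu\in[a,b]$ are independent, and may be nonrandom. For $T=s,r$, the expected fraction of $T$ lying in an interval $J\subset[a,b]$ is $\int_Jd_T+O(n^{-1})$, uniformly in $J$.

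**(C5)** $n/N\to\pi\in(0,1)$, $h\to0$ and $nh\to\infty$. For a random design, $nh/\log n\to\infty$.

Every bounded, symmetric, unimodal density with finite variance satisfies (C3). Condition (C4) covers independent draws from $d_s$ and $d_r$, and also points placed at their equally spaced quantiles. Moments are conditional on the design. If the design is random, the remainders in Theorem 1 hold in probability.

### 2.2. *Bias and variance.*

NOTATION. Let $k_1=\int K^2$, $k_2=\int u^2K(u)\,du$ and $\rho=(nh)^{-1}+h^2$. Put

$$\tau(u)=\int_u^\infty zK(z)\,dz,\qquad \kappa=\int_0^\infty\frac{\tau(u)}{\int_{-\infty}^uK}\,du .$$

Since $\int_0^\infty\tau=k_2/2$, we have $k_2/2\le\kappa\le k_2$. With integrals over $[a,b]$, define

$$\alpha=m''d_s+2m'd_s',\qquad q=g(t-m)\,d_r/d_s-\int g(t-m)\,d_r,$$

$$I_0=\big[m'q\,d_s\big]_a^b,\qquad I_1=\sigma^2\int g'(t-m)\,d_r\{d_s^{-1}+b-a\},$$

$$I_2=-\int\alpha q,\qquad I_3=\sigma^2\int q^2d_s,$$

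$$I_4=\iint G[\{t-m(x)\}\wedge\{t-m(y)\}]\,d_r(x)d_r(y)\,dx\,dy,\qquad I_5=\int G(t-m)\,d_r .$$

The constants $I_1,\dots,I_5$ are those that DH call $I_1(p\setminus s),\dots,I_5(p\setminus s)$.

**THEOREM 1.** *Under* (C1)–(C5),

(i)
$$E\{\hat F_1(t)-F(t)\}=(1-\pi)\big\{\tfrac12k_1(nh)^{-1}I_1+\tfrac12k_2h^2I_2+\kappa h^2I_0\big\}+o(\rho),$$

(ii)
$$\operatorname{var}\{\hat F_1(t)-F(t)\}-N^{-2}\operatorname{var}\Big\{\sum_jI(y_j\le t)\Big\}=n^{-1}(1-\pi)^2(I_3+I_4-I_5^2)+o(n^{-1}).$$

NOTES. (i) The variance formula of DH has a further remainder $O\{(nh)^{-2}+h^4\}$. Part (ii) shows that it can be dropped.

(ii) The bias formula of DH is part (i) without $\kappa h^2I_0$. Under our conditions it therefore holds if and only if $I_0=0$ or $nh^3\to0$. The extra term comes from the familiar bias of order $h$ that a kernel smoother has within $O(h)$ of an endpoint [see Hastie and Loader (1993)].

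For example, take uniform designs on $[0,1]$, $m(x)=x$, normal errors, $t=0$ and $h=n^{-1/5}$. Then $I_2=0$, so their formula gives a bias of $o(h^2)$. But $I_0=g(-1)-g(0)\neq0$, so the bias is of exact order $h^2$. The correction does not affect their recommended range of bandwidths.

(iii) DH describe the design points as generated by $d_s$ and $d_r$, and display only weak convergence. Something more, such as (C4), is needed. Take $m=0$, $g'(t)\ne0$, $nh^3\to0$, and $K$ supported on $[-1,1]$ with $K(0)>0$. Distribute both sample and nonsample equally over the points $3h,6h,\dots,1$. The limiting designs are uniform, but each fit is a mean of about $3nh$ responses. Part (b) of the proof then gives the bias with $1/3$ in place of $k_1$, although $k_1\ge1/2$.

## 3. Summary.

Table 1 compares the two arguments.

TABLE 1. *Steps of the two proofs*

| Step | DH | Here |
|---|---|---|
| Bias | Taylor expansion | Taylor expansion |
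| Dependence between indicators | Expansion of bivariate probabilities | Pointwise bound (Lemma 1) |
| Smooth remainder | Fourfold sums of third and fourth moments | Efron–Stein inequality, second moments only |
| Limiting variance | Assembled from diagonal and off-diagonal sums | Variance of one sum of independent terms |
| Kernel sums | Limits stated without proof | Proved (Lemma 2) |

The argument that replaces the proof of DH is Lemma 1 together with subsection A2.2. Subsection A2.3 justifies deterministic-type kernel approximations that either proof requires. The design enters only through those approximations and weak convergence, so the theorem extends to any design for which they can be checked.

## APPENDIX

The letter $C$ denotes a constant that does not depend on $n$ or on the indices. We quote two standard inequalities [Boucheron, Lugosi and Massart (2013), Chapters 2 and 3].

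*Efron–Stein.* Let $W$ be a square integrable function of independent variables, and let $W^{(k)}$ be its value when the $k$th variable is replaced by an independent copy. Then $\operatorname{var}W\le\frac12\sum_kE(W-W^{(k)})^2$.

*Bernstein.* If a sum of independent indicators has mean $\mu$, it differs from $\mu$ by more than $z$ with probability at most $2\exp\{-z^2/(2\mu+z)\}$.

### A2.1. Two lemmas.

Put $\xi_i(u)=I(\varepsilon_i\le u)-G(u)$ and $\gamma=\sup g$.

**LEMMA 1.** *Assume* (C1). *Let $U_i=u_i+\sum_{k\ne i}c_{ki}\varepsilon_k$, with constant coefficients, $|c_{ki}|\le\frac12$ and $EU_i^2\le M$. For real $u$, put $R_i=\xi_i(U_i)-\xi_i(u)$. Then*

$$ER_i^2\le\gamma E|U_i-u|,\qquad |ER_iR_k|\le C|c_{ik}c_{ki}|\quad(i\ne k),$$

*where $C$ depends only on $\gamma$, $\sigma$ and $M$.*

PROOF. Given $U_i$, the variable $R_i$ is, up to sign, a centered indicator of an event of probability $|G(U_i)-G(u)|$. This gives the first bound.

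For the second, take $i=1$, $k=2$ and condition on all the other errors. Write $c_1=c_{21}$ and $c_2=c_{12}$. The lines $\varepsilon_1=U_1$ and $\varepsilon_2=U_2$ in the $(\varepsilon_1,\varepsilon_2)$ plane meet at a point $(p_1,p_2)$, and

$$U_1-p_1=c_1(\varepsilon_2-p_2),\qquad U_2-p_2=c_2(\varepsilon_1-p_1).$$

Put $R_l^*=\xi_l(U_l)-\xi_l(p_l)$ for $l=1,2$. Then $R_l-R_l^*$ is a function of $\varepsilon_l$ alone, while $E(R_2\mid\varepsilon_1)=E(R_1^*\mid\varepsilon_2)=0$. Hence

$$ER_1R_2=ER_1^*R_2=ER_1^*R_2^* .$$

With $e_l=|\varepsilon_l-p_l|$,

$$|R_1^*|\le I(e_1\le|c_1|e_2)+\gamma|c_1|e_2,\qquad |R_2^*|\le I(e_2\le|c_2|e_1)+\gamma|c_2|e_1 .$$

Both indicators equal 1 only on the null event $e_1=e_2=0$. Multiplying therefore gives, almost surely,

$$|R_1^*R_2^*|\le|c_1c_2|\,(\gamma e_1+\gamma e_2+\gamma^2e_1e_2).$$

Finally, $e_1\le|\varepsilon_1-U_1|+e_2/2$, and likewise with 1 and 2 interchanged. So $e_1+e_2\le2|\varepsilon_1-U_1|+2|\varepsilon_2-U_2|$, which has bounded unconditional second moment. Taking expectations completes the proof. □

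Let $\beta_\nu=\sum_kv_{k\nu}m(x_k)-m(x_\nu)$ be the bias of $\hat m_\nu$. For two arrays indexed by units, $\approx$ means that both are uniformly bounded and that their average absolute difference tends to zero.

**LEMMA 2.** *Assume* (C2)–(C5). *For $T=s,r$, the empirical distribution of $\{x_\nu:\nu\in T\}$ converges weakly to $d_T$. For continuously differentiable $f$ on $[a,b]$,*

$$\max_{k,\nu}v_{k\nu}=O\{(nh)^{-1}\},\qquad \max_k\sum_\nu v_{k\nu}=O(1),\qquad \beta_\nu/h\approx0,\tag{A.1}$$

$$nh\sum_kv_{k\nu}^2\approx k_1/d_s(x_\nu),\qquad n\operatorname{av}_Tf(x_\nu)v_{k\nu}\approx(fd_T/d_s)(x_k),\tag{A.2}$$

$$\operatorname{av}_Tf(x_\nu)\beta_\nu=h^2\Big\{\tfrac12k_2\int fd_T\,\alpha/d_s-\kappa\big[fd_Tm'\big]_a^b\Big\}+o(\rho).\tag{A.3}$$

*For a random design these statements hold on events whose probability tends to one.*

We prove this in A2.3. In the next subsection the design is fixed and satisfies these conclusions.

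### A2.2. Proof of Theorem 1.

(a) *Preliminaries.* Put $t_j=t-m(x_j)$ and $A=\operatorname{av}_j\hat G(t-\hat m_j)$. Then

$$\hat F_1(t)-F(t)=(1-n/N)\{A-\operatorname{av}_jI(\varepsilon_j\le t_j)\}.$$

The two terms in braces are independent, so it suffices to find the mean and variance of $A$.

Solving the inequality $y_i-\hat m_i\le t-\hat m_j$ for $\varepsilon_i$ gives $A=\operatorname{av}_{ij}I(\varepsilon_i\le U_{ij})$, where

$$U_{ij}=\frac{t_j+\beta_i-\beta_j}{1+v_{ij}}+\sum_kc_{kij}\varepsilon_k,\qquad c_{kij}=\frac{(v_{ki}-v_{kj})I(k\ne i)}{1+v_{ij}} .$$

The threshold $U_{ij}$ is independent of $\varepsilon_i$. Since $|c_{kij}|\le v_{ki}+v_{kj}$, (A.1) gives, uniformly,

$$c_{kij}=O\{(nh)^{-1}\},\qquad \sum_k|c_{kij}|\le2,\qquad \operatorname{av}_{ij}|c_{kij}|=O(n^{-1}).\tag{A.4}$$

Put $Z_{ij}=U_{ij}-t_j$. Then, again uniformly,

$$EZ_{ij}=\beta_i-\beta_j+O(v_{ij}),\qquad EZ_{ij}^2=O(\rho).\tag{A.5}$$

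The variables $Z_{ij}^2/\rho$ are uniformly integrable. Indeed, truncating and centering the errors splits $Z_{ij}/\rho^{1/2}$ into a part with bounded fourth moment and a part with arbitrarily small variance.

(b) *Bias.* By independence, $EA=\operatorname{av}_{ij}EG(t_j+Z_{ij})$. The $t_j$ lie in a compact set. So the remainder in the second-order Taylor expansion of $G(t_j+z)$ is uniformly $O(z^2)$, and uniformly $o(z^2)$ as $z\to0$. By uniform integrability,

$$EA-\operatorname{av}_jG(t_j)=\operatorname{av}_{ij}g(t_j)EZ_{ij}+\tfrac12\operatorname{av}_{ij}g'(t_j)EZ_{ij}^2+o(\rho).$$

Since $\operatorname{av}_iv_{ij}=n^{-1}$, (A.5) and (A.3) show that the first term is

$$\{\operatorname{av}_jg(t_j)\}\operatorname{av}_i\beta_i-\operatorname{av}_jg(t_j)\beta_j+O(n^{-1})=h^2\big(\tfrac12k_2I_2+\kappa I_0\big)+o(\rho).$$

In the second term,

$$EZ_{ij}^2=\sigma^2\sum_k(v_{ki}^2+v_{kj}^2)-2\sigma^2\sum_kv_{ki}v_{kj}+(EZ_{ij})^2+O\{(nh)^{-2}\}.$$

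By (A.1) and (A.5), the sum of cross products has average $O(n^{-1})$, and $(EZ_{ij})^2$ has average $o(\rho)$. By (A.2), the second term is therefore $\frac12k_1(nh)^{-1}I_1+o(\rho)$. This proves (i).

(c) *Variance.* Write

$$I(\varepsilon_i\le U_{ij})=L_{ij}+S_{ij}+R_{ij},$$

where

$$L_{ij}=I(\varepsilon_i\le t_j)+g(t_j)Z_{ij},$$

$$S_{ij}=G(U_{ij})-G(t_j)-g(t_j)Z_{ij},\qquad R_{ij}=\xi_i(U_{ij})-\xi_i(t_j).$$

For each $j$, Lemma 1 with (A.4) and (A.5) gives

$$E(\operatorname{av}_iR_{ij})^2\le Cn^{-2}\Big\{n\rho^{1/2}+(nh)^{-1}\sum_i\sum_k|c_{kij}|\Big\}=o(n^{-1}).$$

The bound is uniform in $j$, so $E(\operatorname{av}_{ij}R_{ij})^2=o(n^{-1})$.

Next replace $\varepsilon_k$ by an independent copy $\varepsilon_k'$, and mark the new values with a prime. Since $|g(t_j+z)-g(t_j)|\le C(1\wedge|z|)$,

$$|S_{ij}-S_{ij}'|\le C|c_{kij}|\cdot|\varepsilon_k-\varepsilon_k'|\,\{1\wedge(|Z_{ij}|+|Z_{ij}'|)\}.$$

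The product following $|c_{kij}|$ tends to zero in $L^2$ uniformly, because $(\varepsilon_k-\varepsilon_k')^2$ has a fixed distribution with finite mean and $EZ_{ij}^2=O(\rho)$. By (A.4), $\|\operatorname{av}_{ij}(S_{ij}-S'_{ij})\|_2=o(n^{-1})$ uniformly in $k$. The Efron–Stein inequality now gives $\operatorname{var}(\operatorname{av}_{ij}S_{ij})=o(n^{-1})$.

Up to an additive constant, $\operatorname{av}_{ij}L_{ij}$ equals $\operatorname{av}_k\{\psi(\varepsilon_k)-q_k\varepsilon_k\}$. Here $\psi(u)=\operatorname{av}_jI(u\le t_j)$ and, by (A.1) and (A.2),

$$q_k=-n\operatorname{av}_{ij}g(t_j)c_{kij}=n\operatorname{av}_{ij}g(t_j)(v_{kj}-v_{ki})+O\{(nh)^{-1}\}\approx q(x_k).$$

The summands are independent, so

$$n\operatorname{var}(\operatorname{av}_{ij}L_{ij})=\operatorname{var}\psi(\varepsilon)+\sigma^2\operatorname{av}_kq_k^2-2\operatorname{cov}\{\psi(\varepsilon),\varepsilon\}\operatorname{av}_kq_k .$$

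The first term tends to $I_4-I_5^2$ and the second to $I_3$. The third tends to zero, because $\int qd_s=0$. The averages of $R_{ij}$ and $S_{ij}$ have standard deviation $o(n^{-1/2})$, so $n\operatorname{var}A\to I_3+I_4-I_5^2$. This proves (ii). □

### A2.3. Proof of Lemma 2.

(a) *Preliminaries.* Let $\delta=n^{-1}$ for a nonrandom design and $\delta=(h\log n/n)^{1/2}$ otherwise. Since $\rho\ge n^{-2/3}$, in both cases

$$n^{-1}\le\delta=o(h),\qquad \delta^2/h=o(\rho).$$

The fraction of $T$ in an interval $J$ of length at most $h$ is $\int_Jd_T+O(\delta)$, uniformly in $J$. For a nonrandom design this is (C4). For a random design it holds outside an event of probability $O(n^{-2})$. To see this, apply Bernstein's inequality, with $z=Cn\delta$ and $C$ large, to the $O(n^2)$ intervals of length at most $2h$ with endpoints on a grid of mesh $n^{-1}$. Then bracket $J$ between two of them.

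Cut $[a,b]$ into cells of length between $h/2$ and $h$, and integrate by parts on each. For any $\phi$ of total variation $V(\phi)$ this gives

$$\operatorname{av}_T\phi(x_\nu)=\int\phi\,d_T+O\Big[\delta\Big\{V(\phi)+h^{-1}\int|\phi|\Big\}\Big].\tag{A.6}$$

Weak convergence follows. The error in (A.6) is $O(\delta)$, uniformly in $x$, when $\phi(y)$ is a fixed integrable function of bounded variation evaluated at $(y-x)/h$. This remains true if $\phi$ is multiplied by a uniformly bounded Lipschitz function.

(b) *Weights.* Apply (A.6) to $K$, $K^2$ and $|u|K(u)$. The averages $\operatorname{av}_TK_h(x_\nu-x)$ and $h\operatorname{av}_TK_h^2(x_\nu-x)$ are bounded. They converge to $d_T(x)$ and $k_1d_T(x)$, uniformly on compact subsets of $(a,b)$. Also, uniformly,

$$\operatorname{av}_T|x_\nu-x|K_h(x_\nu-x)=O(h),\qquad \hat d_\nu=D(x_\nu)+O(\delta/h),\tag{A.7}$$

where $D(x)=\int_a^bK_h(y-x)d_s(y)\,dy$ is bounded away from zero on $[a,b]$.

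These facts give the first two parts of (A.1) and the first part of (A.2). They also give the second part of (A.2): for $x_k$ in a compact subset of $(a,b)$, (A.7) allows $f(x_\nu)/\hat d_\nu$ to be replaced by $f(x_k)/d_s(x_k)$ with error $o(1)$.

(c) *Smoothing bias.* Put $\chi(x,y)=K_h(y-x)\{m(y)-m(x)\}$. This is $uK(u)$, at $u=(y-x)/h$, times a divided difference of $m$, which is bounded and Lipschitz. By (A.6),

$$\hat d_\nu\beta_\nu=\operatorname{av}_k\chi(x_\nu,x_k)=B(x_\nu)+O(\delta),\qquad B(x)=\int_a^b\chi(x,y)d_s(y)\,dy .$$

Taylor expansion of $\{m(y)-m(x)\}d_s(y)$ about $y=x$ gives

$$B(x)=h\,m'(x)d_s(x)\Big\{\tau\Big(\frac{x-a}h\Big)-\tau\Big(\frac{b-x}h\Big)\Big\}+h^2\alpha_h(x),\tag{A.8}$$

where $\alpha_h\to\frac12k_2\alpha$ boundedly on $(a,b)$. Thus $\beta_\nu=O(h)$. Applying (A.6) to $\tau$ gives $\operatorname{av}_T|\beta_\nu|=O(h^2+\delta)$, which completes (A.1).

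Replacing $\hat d_\nu$ by $D(x_\nu)$ therefore changes the left side of (A.3) by $O\{(h^2+\delta)\delta/h\}=o(\rho)$. The result is

$$W=\operatorname{av}_T\operatorname{av}_k f(x_\nu)\chi(x_\nu,x_k)/D(x_\nu).$$

The summand is uniformly bounded, with uniformly bounded variation in each argument. (For $D$, note that convolution with $K_h$ does not increase variation.) Take expectations over the design, use (C4), and integrate by parts in each argument. Since the terms with $k=\nu$ form a fraction $O(n^{-1})$ of the total,

$$EW=\int fd_TB/D+O(n^{-1}).$$

If the design is random, resampling one point changes $W$ by $O(h/n)$, by (A.7). On the exceptional event, of probability $O(n^{-2})$, the change is $O(n^{-1})$. The Efron–Stein inequality gives $\operatorname{var}W=O(h^2/n)=o(\rho^2)$, since $\rho^2\ge4h/n$. Hence $W=EW+o(\rho)$ in probability.

Finally, insert (A.8) into $\int fd_TB/D$. We have $D\to d_s$ on $(a,b)$ and $D(a+hu)\to d_s(a)\int_{-\infty}^uK$, and similarly at $b$. Substitute $x=a+hu$ and $x=b-hu$ in the two terms containing $\tau$. Dominated convergence then gives (A.3). □
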